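\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\one}{\mathbf{1}}

\title{Necessary conditions for the invariant measure of a random walk in the orthant to be a mixture of geometric terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study irreducible, positive recurrent random walks in the $d$-dimensional orthant with bounded jumps, whose transition probabilities depend on each coordinate only below a fixed threshold and whose interior steps span $\mathbb{R}^d$. We ask when the invariant measure is, far from the boundary, a signed mixture of geometric terms with parameters in $(0,1)^d$. We prove that the parameters are confined to a semi-algebraic set of dimension at most $d-2$, unless some non-zero vector $a\geq 0$ satisfies $a\cdot s\leq 0$ for every interior step $s$. For $d=2$ this extends to arbitrary bounded jumps the theorem of Chen, Boucherie and Goseling that an infinite sum excludes transitions to the north, northeast and east, and it removes their regularity condition. For every $d\geq 3$, examples with boundary layers show that $d-2$ cannot be lowered and that $a$ need not be strictly positive. For the non-singular nearest-neighbor walks of Chen et al.\ we give a necessary and sufficient condition for an infinite sum, and we show that the sum consists of one or two pairwise-coupled sets.
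\end{abstract}

\section{Introduction}\label{sec:intro}
When the invariant measure of a random walk is a geometric product form, its stationary performance can be computed in closed form. Much of this remains true for sums of product forms, and so one would like to know which walks admit such a sum.

We consider random walks on $\mathbb{N}_0^d$, $d\geq2$, and invariant measures that satisfy
\begin{equation}\label{eq:mixture}
m(n)=\int_{(0,1)^d}\rho_1^{n_1}\cdots\rho_d^{n_d}\,d\mu(\rho)
\end{equation}
whenever all coordinates of $n$ are large enough. Here $\mu$ is a signed measure. If $\mu$ consists of atoms $\alpha(\rho)\neq0$ at the points $\rho$ of a countable set $\Gamma$, then \eqref{eq:mixture} is a sum of geometric terms. The $2\times2$ switch~\cite{BvH} is a standard example with $\Gamma$ infinite.

Chen, Boucherie and Goseling~\cite{CBG} treat infinite sums for a class of nearest-neighbor walks in the quarter-plane. They assume that the series converges absolutely on the whole state space and that $\Gamma$ satisfies a separation condition. Their main theorem states that the walk then has no interior transitions to the north, northeast or east. They also show that every term solves the interior balance equations, that $\Gamma$ splits into finitely many pairwise-coupled sets, and that some coefficient is negative. In~\cite{CBG20} they bound the number of pairwise-coupled sets by six. Finite sums are the subject of~\cite{CBG15}, where longer jumps are named as a problem that calls for other techniques.

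To state a version for all $d$, let $\dim\mu$ be the least dimension of a semi-algebraic set that carries $\mu$. It will turn out that always $\dim\mu\leq d-1$. In the plane, infinitely many terms means $\dim\mu=d-1$, and it is this property that generalizes. We prove the following for irreducible, positive recurrent walks of finite range (Definition~\ref{def:range}) whose interior steps span $\mathbb{R}^d$.
\begin{enumerate}
\item On every cube $[\delta,1)^d$, $\delta>0$, the measure $\mu$ has dimension at most $d-2$. If $\dim\mu=d-1$, then some non-zero $a\geq0$ satisfies $a\cdot s\leq0$ for all interior steps $s$ (Theorems~\ref{thm:local} and~\ref{thm:main}).
\item If $d=2$, every mixture is a countable sum that consists of finitely many pairwise-coupled sets. If the sum is infinite, then $a$ is strictly positive (Theorem~\ref{thm:plane}).
\item For every $d\geq3$ the bound $d-2$ is attained, by an infinite sum, for a walk with steps $\pm e_1,\dots,\pm e_d$. Thus the planar theorem fails in higher dimensions if it is read literally. Dimension $d-1$ is attained by a walk for which $a$ has only two non-zero entries. Both walks have range larger than one (Theorem~\ref{thm:sharp}).
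\item If the probabilities of entering a state depend only on which of its coordinates vanish, and \eqref{eq:mixture} holds at all states with $\mu\geq0$, then $m$ is a single geometric term (Theorem~\ref{thm:negative}).
\item For the walks of~\cite{CBG} we characterize when $m$ is an infinite sum, whether there are one or two pairwise-coupled sets, and when the coefficients are summable (Theorem~\ref{thm:iff}).
\end{enumerate}
No separation condition is needed, and only the fourth result assumes anything about $m$ near the boundary. The latter point matters even for short jumps: we will see that the $2\times2$ switch violates the convergence assumption of~\cite{CBG}.

Infinite sums are usually constructed by the compensation approach of Adan, Wessels and Zijm~\cite{AWZ}, and the sufficiency part of the fifth result is their construction. Van Houtum et al.~\cite{vH} extend the approach to nearest-neighbor walks in higher dimensions, where it requires the planar condition in every coordinate plane. That condition concerns one procedure, whereas our results concern every representation~\eqref{eq:mixture}. Compensation with long jumps appears in the work of Hoang et al.~\cite{HRT} on harmonic functions. Finite sums are studied by Adan and Dimitriou~\cite{AD} and, for reflected Brownian motion, by Dieker and Moriarty~\cite{DM}.

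From~\cite{CBG} we take the use of moment uniqueness, the coupling of terms, and the idea of following coupled terms until they leave the unit square. Convexity in logarithmic coordinates is used there too, following~\cite{LM}. The analysis of branch points in~\cite{CBG} needs a quadratic equation and is not available to us. We replace it by two arguments. One bounds the number of times that a term can be moved upwards. The other uses conservation of mass at complex parameters to show that only a lower-dimensional set of terms can satisfy a boundary equation without a partner.

Section~\ref{sec:model} describes the model, and Section~\ref{sec:Q} studies the hypersurface defined by the interior balance equations. The necessary conditions are proved in Section~\ref{sec:constraints} and the characterization in Section~\ref{sec:iff}. Section~\ref{sec:examples} contains the examples and Section~\ref{sec:conclusion} concludes.

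\section{Model}\label{sec:model}
Let $R$ be a random walk on $S=\mathbb{N}_0^d$, $d\geq2$, that moves from $n$ to $n+s$ with probability $p_s(n)$. Inequalities between vectors are componentwise, $e_k$ is the $k$th unit vector and $\one$ is a vector of ones. We write $\rho^n=\prod_k\rho_k^{n_k}$, $|z|=\sum_k|z_k|$ and $U=(0,1)^d$.

\begin{definition}[Range]\label{def:range}
The walk has range $w\geq1$ if $p_s(n)=0$ for $\max_k|s_k|>w$ and $p_s(n)$ depends on $n$ only through $\min(n_1,w),\dots,\min(n_d,w)$. For $n\geq w\one$ we write $p_s(n)=p_s$. The vectors $s$ with $p_s>0$ are the steps of the walk.
\end{definition}

\begin{definition}[Entrance-homogeneous walk]
Put $p_s(n-s)=0$ if $n-s\notin S$. The walk is entrance-homogeneous if $p_s(n-s)$ depends on $n\in S$ only through $Z(n)=\{k: n_k=0\}$.
\end{definition}

The walks of~\cite{CBG} are entrance-homogeneous with $d=2$ and $w=1$. We use entrance-homogeneity only where we say so.

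\medskip\noindent\emph{Assumptions:}
\begin{enumerate}
\item The walk has some finite range $w$, and it is irreducible and positive recurrent.
\item The steps span $\mathbb{R}^d$.
\end{enumerate}
By the first assumption there is a unique invariant probability measure $m$. It solves the balance equations
\[
m(n)=\sum_s m(n-s)\,p_s(n-s),\qquad n\in S.
\]
The second assumption says that the interior motion is truly $d$-dimensional.

\begin{definition}[Induced measure]
The measure $m$ is induced by $\mu$ if, for some integer $N$, $\rho^{N\one}d\mu(\rho)$ is a finite signed Borel measure on $U$ and \eqref{eq:mixture} holds for all $n\geq N\one$.
\end{definition}

The total variation $|\mu|(U)$ may be infinite, and $N$ may always be increased.

\begin{definition}[Dimension]
The dimension $\dim\mu$ is the least dimension of a semi-algebraic set $X$ with $|\mu|(U\setminus X)=0$.
\end{definition}

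We use the following standard facts~\cite[Section~2.8]{BCR}, \cite[Chapter~4]{vdD}. A semi-algebraic set has the same dimension as its Zariski closure, and it has dimension at most zero exactly when it is finite. If $f$ is a semi-algebraic map, then the set $Y_r$ of points whose fiber has dimension $r$ is semi-algebraic, and $\dim f^{-1}(Y_r)=\dim Y_r+r$.

Finally, let
\[
\Phi(\rho)=\sum_s p_s\rho^{-s},\qquad Q(\rho)=\rho^{w\one}\bigl(\Phi(\rho)-1\bigr),\qquad Q_U=\{\rho\in U: Q(\rho)=0\}.
\]
Then $Q$ is a polynomial, and $Q_U$ consists of the $\rho\in U$ for which $\rho^n$ solves the balance equations at all $n\geq 2w\one$. The interior drift is $M=\sum_s p_s s$.

\section{Algebraic hypersurface $Q$}\label{sec:Q}
This section contains one result on the real points of $Q$ and one on its complex points. In the coordinates $z_k=\log\rho_k$, the function $\Phi$ becomes
\[
F(z)=\sum_s p_s e^{-s\cdot z}.
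\]
We have $F(0)=1$ and $\nabla F(0)=-M$, and by Assumption~2 the Hessian of $F$ is positive definite. Hence a line parallel to a coordinate axis meets $Q_U$ at most twice. Let
\[
Q_k=\{\rho\in Q_U:\ \partial_kF(\log\rho)<0\}.
\]
For $\rho\in Q_k$, let $\xi_k(\rho)$ be the other point of $Q_U$ on the line through $\rho$ in direction $e_k$. If there is no such point, $\xi_k(\rho)$ is undefined. The map $\xi_k$ is injective and increases the $k$th coordinate.

If $\rho\in Q_U$ and $z=\log\rho$, strict convexity gives $\nabla F(z)\cdot z>0$. Since $z<0$, some partial derivative of $F$ is negative at $z$. This justifies the next definition.

\begin{definition}[Ascent]
For $\rho\in Q_U$, let $k(\rho)$ be the least index that minimizes $\partial_kF(\log\rho)$. The ascent of $\rho$ is $\xi(\rho)=\xi_{k(\rho)}(\rho)$, whenever this is defined.
\end{definition}

The map $\xi$ is semi-algebraic, and every point has at most $d$ preimages.

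\begin{lemma}\label{lem:ascent}
For every $\delta\in(0,1)$ there is a $C(\delta)<\infty$ such that, starting from any point of $Q_U\cap[\delta,1)^d$, the map $\xi$ can be applied at most $C(\delta)$ times.
\end{lemma}
\begin{proof}
In logarithmic coordinates all iterates lie in $[\log\delta,0]^d$. On this cube the eigenvalues of the Hessian lie between two positive constants. Below, $c_1,c_2,c_3$ are positive and depend only on $\delta$ and the $p_s$. If $z$ is an iterate, then $F(z)=F(0)$, and Taylor's formula at $z$ and at $0$ gives
\begin{equation}\label{eq:taylor}
\nabla F(z)\cdot z\geq c_1|z|^2,\qquad c_1|z|^2\leq M\cdot z\leq c_2|z|^2 .
\end{equation}
Suppose that $\xi$ moves $z$ to $z+\ell e_k$. The first inequality and the choice of $k$ give $-\partial_kF(z)\geq c_1|z|$. From $F(z+\ell e_k)=F(z)$ and Taylor's formula we get
\begin{equation}\label{eq:length}
|z|>\ell\geq -c_3\,\partial_kF(z).
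\end{equation}
So each ascent multiplies $|z|$ by at most $1-c_1c_3$. For any fixed $\varepsilon>0$, the number of ascents from points with $|z|>\varepsilon$ is therefore bounded. It remains to count those from points with $|z|\leq\varepsilon$.

Suppose that $M_l>0$ for some $l$. For small $\varepsilon$ we have $-\partial_kF(z)\geq-\partial_lF(z)\geq M_l/2$. If also $\varepsilon<c_3M_l/2$, this contradicts \eqref{eq:length}, so no further ascent is possible.

Suppose that $M\leq0$. For small $\varepsilon$ we have $\partial_lF(z)>0$ for every $l$ with $M_l<0$. These coordinates no longer change, so $M\cdot z$ stays constant. By \eqref{eq:taylor}, $|z|$ can then decrease only by a bounded factor in total. This bounds the number of further ascents.
\end{proof}

For the second result we single out the last coordinate and write $\rho=(\rho',\sigma)$. Let $\mathbb{T}$ be the set of $\zeta\in\mathbb{C}^{d-1}$ all of whose coordinates have modulus one.

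\begin{lemma}\label{lem:torus}
Let $\tilde Q$ be an irreducible factor of $Q$ over $\mathbb{C}$ that vanishes at some point of $Q_d$. Then for almost every $\zeta\in\mathbb{T}$ there is a $\sigma\in\mathbb{C}$ with
\[
\tilde Q(\zeta,\sigma)=0,\qquad 0<|\sigma|<1,\qquad \Phi(\one,|\sigma|)>1 .
\]
\end{lemma}
\begin{proof}
Let $(r',\sigma_0)\in Q_d$ be a zero of $\tilde Q$. By the definition of $Q_d$ there is an $r_d>\sigma_0$ such that $r=(r',r_d)$ satisfies $\Phi(r)<1$. By convexity, $\Phi(r_1^t,\dots,r_d^t)<1$ for $0<t\leq1$. Hence $|\Phi(\rho)|<1$, and so $\tilde Q(\rho)\neq0$, at every complex $\rho$ with $|\rho_k|=r_k^t$ for all $k$. By the argument principle, the number of zeros of
\[
\sigma\mapsto\tilde Q(r_1^t\zeta_1,\dots,r_{d-1}^t\zeta_{d-1},\sigma)
\]
in the disc $|\sigma|<r_d^t$ is the same for all $(t,\zeta)\in(0,1]\times\mathbb{T}$. It is positive at $t=1$, $\zeta=\one$. Letting $t\to0$, we find for every $\zeta\in\mathbb{T}$ a zero $\sigma$ of $\tilde Q(\zeta,\cdot)$ with $|\sigma|\leq1$.

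Since $\tilde Q$ is irreducible and has a zero in $U$, it is not divisible by the last variable. So for almost every $\zeta$ we have $\tilde Q(\zeta,0)\neq0$ and $\zeta_1$ is not a root of unity. For such $\zeta$, $\sigma\neq0$ and $\Phi(\zeta,\sigma)=1$. The triangle inequality gives $\Phi(\one,|\sigma|)\geq1$.

If equality held, $(\zeta,\sigma)^s$ would be a positive real number for every step $s$, and hence for every $s$ in the group generated by the steps. By Assumption~2 this group contains a non-zero multiple of $e_1$, so $\zeta_1$ would be a root of unity. The inequality is therefore strict, which also excludes $|\sigma|=1$.
\end{proof}

\section{Constraints on invariant measures and random walks}\label{sec:constraints}
We first locate $\mu$. From this we derive the condition on the steps and the structure of planar sums, and we end with the signs of the coefficients. As in~\cite{CBG}, the starting point is uniqueness in the moment problem.

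\begin{lemma}\label{lem:moments}
Let $\rho^{N\one}d\nu(\rho)$ be a finite signed measure on $(0,1)^k$. If $\int\rho^n\,d\nu=0$ for all $n\geq N\one$, then $\nu=0$.
\end{lemma}
\begin{proof}
The finite measure annihilates the polynomials, which are dense in $C([0,1]^k)$.
\end{proof}

In particular, $m$ is induced by at most one $\mu$.

\subsection{Constraints on $\mu$}

\begin{lemma}\label{lem:interior}
If $m$ is induced by $\mu$, then $\mu$ is concentrated on $Q_U$. In particular, $\dim\mu\leq d-1$.
\end{lemma}
\begin{proof}
For $n\geq(N+2w)\one$ the balance equations read $\int\rho^n(\Phi(\rho)-1)\,d\mu=0$. By Lemma~\ref{lem:moments}, $(\Phi-1)\,d\mu=0$.
\end{proof}

The next lemma expresses the balance equations along the boundary $n_k=0$. Outside a small exceptional set, mass at $\rho\in Q_k$ has to be compensated by mass at $\xi_k(\rho)$. We write $\xi_k(X)$ for the image of the part of $X$ on which $\xi_k$ is defined.

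\begin{lemma}\label{lem:boundary}
Let $m$ be induced by $\mu$. For each $k$ there is a semi-algebraic set $E_k\subset Q_k$ of dimension at most $d-2$ such that, for every Borel set $X\subset Q_k\setminus E_k$,
\[
|\mu|(\xi_k(X))=0\quad\text{implies}\quad|\mu|(X)=0 .
\]
\end{lemma}
\begin{proof}
We may take $k=d$ and $N\geq w$. Write states as $(n',j)$ and put $m_j(n')=m(n',j)$. For $j,l\geq0$ define the Laurent polynomials
\[
A_{jl}(\rho')=\sum_{s'}p_{(s',\,l-j)}(w\one,j)\,(\rho')^{-s'},\qquad B_{jl}=A_{jl}-\delta_{jl}.
\]
The matrix $A(\one)$ is stochastic, and $|A_{jl}(\zeta)|\leq A_{jl}(\one)$ for $\zeta\in\mathbb{T}$. Let $T=(T_1,\dots,T_{d-1})$ be the shifts $T_if(n')=f(n'+e_i)$. For $n'\geq2w\one$, the balance equation at $(n',l)$ is
\begin{equation}\label{eq:layers}
\sum_j B_{jl}(T)\,m_j(n')=0 .
\end{equation}

\emph{Elimination of the boundary layers.} Nothing is known about $m_j$ for $j<N$, so we remove these functions. Let $B^0$ be the matrix $(B_{jl})$ with $0\leq j<N$ and $0\leq l<N+w$. Choose vectors $c^1,\dots,c^q$ with polynomial entries that form a basis of $\{c: B^0c=0\}$ over the field $\mathbb{R}(\rho')$. Put
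\[
H_i(\rho',\sigma)=\sum_{l<N+w}\ \sum_{j\geq N}\sigma^jB_{jl}(\rho')\,c^i_l(\rho'),\qquad i=1,\dots,q.
\]
These sums are finite. Apply $c^i_l(T)$ to \eqref{eq:layers} and sum over $l<N+w$. The terms with $j<N$ cancel, and \eqref{eq:mixture} applies to the others. Hence, for a sufficiently large $N'$,
\[
\int(\rho')^{n'}H_i(\rho)\,d\mu(\rho)=0\qquad\text{for all }n'\geq N'\one .
\]
Since $\sigma^N$ divides $H_i$, we can take $N'$ so large that the measures $d\nu_i=(\rho')^{N'\one}H_i\,d\mu$ are finite. By Lemma~\ref{lem:moments}, the image of $\nu_i$ under the projection $\pi(\rho)=\rho'$ is zero.

\emph{The implication.} Let $E_d=\{\rho\in Q_d: H_1(\rho)=\dots=H_q(\rho)=0\}$, and let $X\subset Q_d\setminus E_d$ satisfy $|\mu|(\xi_d(X))=0$. Take a Borel set $X'\subset X$. The projection is injective on $Q_d$, so $\pi(X')$ is a Borel set. Moreover,
\[
\pi^{-1}(\pi(X'))\cap Q_U=X'\cup\xi_d(X').
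\]
It follows that $\nu_i(X')=0$. So every $\nu_i$ vanishes on $X$. The $H_i$ have no common zero in $X$, and therefore $|\mu|(X)=0$.

\emph{The dimension of $E_d$.} Let $\tilde Q$ be an irreducible factor of $Q$ that vanishes somewhere on $Q_d$. It suffices to find a complex zero of $\tilde Q$, with non-zero coordinates, at which some $H_i$ does not vanish. Indeed, the common zeros of $\tilde Q$ and $H_i$ then have dimension at most $d-2$, and finitely many such sets cover $E_d$.

For almost every $\zeta\in\mathbb{T}$, the vectors $c^i(\zeta)$ form a basis of the kernel of $B^0(\zeta)$. Choose such a $\zeta$ together with a $\sigma$ as in Lemma~\ref{lem:torus}, and suppose that $H_i(\zeta,\sigma)=0$ for all $i$. Then the row vector
\[
\Bigl(\sum_{j\geq N}\sigma^jB_{jl}(\zeta)\Bigr)_{l<N+w}
\]
annihilates the kernel of $B^0(\zeta)$, so it is a linear combination of the rows of $B^0(\zeta)$. We can therefore complete $u_j=\sigma^j$, $j\geq N$, by numbers $u_0,\dots,u_{N-1}$ such that $\sum_ju_jB_{jl}(\zeta)=0$ for $l<N+w$. For $l\geq N+w$ the same equation holds because $\Phi(\zeta,\sigma)=1$. Thus $u=uA(\zeta)$, and
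\[
|u_l|\leq\sum_j|u_j|A_{jl}(\one)\qquad\text{for all }l\geq0 .
\]
Since $|\sigma|<1$ and $A(\one)$ is stochastic, the two sides have the same finite sum over $l$. So equality holds for every $l$. For $l\geq N+w$ this says that $\Phi(\one,|\sigma|)=1$, contrary to the choice of $\sigma$.
\end{proof}

\begin{theorem}\label{thm:local}
If $m$ is induced by $\mu$, then for every $\delta\in(0,1)$ the restriction of $\mu$ to $[\delta,1)^d$ has dimension at most $d-2$.
\end{theorem}
\begin{proof}
Let $E=E_1\cup\dots\cup E_d$ and $\Lambda=\bigcup_{t\geq0}\xi^{-t}(E)$. Let $G_t$ be the set of points of $Q_U\setminus\Lambda$ to which $\xi$ can be applied exactly $t$ times, and put $G_{-1}=\emptyset$. By Lemma~\ref{lem:ascent}, the Borel sets $G_t$ cover $Q_U\setminus\Lambda$.

The set $\{\rho\in G_t: k(\rho)=k\}$ lies in $Q_k\setminus E_k$, and its image under $\xi_k$ lies in $G_{t-1}$. Lemma~\ref{lem:boundary} and induction on $t$ give $|\mu|(G_t)=0$. Together with Lemma~\ref{lem:interior}, this shows that $\mu$ is concentrated on $\Lambda$.

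By Lemma~\ref{lem:ascent} again, $\Lambda\cap[\delta,1)^d$ is contained in $\bigcup_{t\leq C(\delta)}\xi^{-t}(E)$. This set is semi-algebraic of dimension at most $d-2$, because $\xi$ is semi-algebraic with finite fibers.
\end{proof}

\subsection{Constraints on random walks}
By Theorem~\ref{thm:local}, dimension $d-1$ can only come from terms that approach the coordinate hyperplanes. Whether $Q_U$ has such points is decided by the steps. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $m$ be induced by $\mu$. Then $\dim\mu\leq d-2$, or there is a non-zero vector $a\geq0$ such that
\begin{equation}\label{eq:halfspace}
a\cdot s\leq0\qquad\text{for every step }s .
\end{equation}
\end{theorem}
\begin{proof}
If $\dim\mu>d-2$, then by Lemma~\ref{lem:interior} and Theorem~\ref{thm:local} the set $Q_U$ is not contained in any cube $[\delta,1)^d$. So there are $z^1,z^2,\ldots<0$ with $F(z^t)=1$ and $|z^t|\to\infty$. For each step $s$ we have $p_se^{-s\cdot z^t}\leq1$, that is, $-s\cdot z^t\leq-\log p_s$. Hence every limit point $a$ of $-z^t/|z^t|$ satisfies \eqref{eq:halfspace}.
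\end{proof}

\subsection{Structure of $\Gamma$ in the quarter-plane}
Let $d=2$. Join two points of a set $\Gamma\subset Q_U$ if they have a coordinate in common. The connected components of this graph are the \emph{pairwise-coupled sets} of $\Gamma$, in the sense of~\cite{CBG}.

\begin{theorem}\label{thm:plane}
Let $d=2$ and let $m$ be induced by $\mu$. Then $\mu$ is purely atomic, and its set of atoms $\Gamma\subset Q_U$ has finitely many pairwise-coupled sets. If $\Gamma$ is infinite, then its only accumulation point is the origin, and \eqref{eq:halfspace} holds with $a_1>0$ and $a_2>0$. In particular, no non-zero step $s$ satisfies $s\geq0$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:local}, $\mu$ has finite support in each square $[\delta,1)^2$, so it is purely atomic. The set $E=E_1\cup E_2$ is finite. If $\rho\in\Gamma\setminus E$, then Lemma~\ref{lem:boundary} with $X=\{\rho\}$ shows that $\xi(\rho)$ is defined and belongs to $\Gamma$. By Lemma~\ref{lem:ascent}, repeating this leads to a point of $E$. So every pairwise-coupled set meets $E$, and there are finitely many of them.

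Let $\Gamma$ be infinite. Then some pairwise-coupled set is infinite. A horizontal or vertical line meets $Q_U$ at most twice, so this set contains both a horizontal and a vertical pair. Hence $F$ is not monotone in either variable. Consequently some step has $s_1>0$ and some step has $s_2>0$, and every non-zero $a\geq0$ that satisfies \eqref{eq:halfspace} is strictly positive.

For any sequence of distinct points of $\Gamma$, the logarithms $z^t$ satisfy $|z^t|\to\infty$. By the proof of Theorem~\ref{thm:main}, all limit points of $-z^t/|z^t|$ satisfy \eqref{eq:halfspace}, so they are strictly positive. Both coordinates of $z^t$ therefore tend to $-\infty$.
\end{proof}

\subsection{Constraints on the coefficients}
In the plane, a negative coefficient is shown to be necessary in~\cite{CBG15} for finite sums with more than one term and in~\cite{CBG} for infinite sums. Jensen's inequality gives both statements at once, in every dimension.

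\begin{theorem}\label{thm:negative}
Let $R$ be entrance-homogeneous. If \eqref{eq:mixture} holds for all $n\in S$ with $\mu\geq0$, then $\mu$ is concentrated on a single point.
\end{theorem}
\begin{proof}
Rescale $m$ so that $\mu(U)=m(0)=1$. For $Z\subset\{1,\dots,d\}$ let $\Phi_Z(\rho)=\sum_sp_s(n-s)\rho^{-s}$, where $n$ is any state with $Z(n)=Z$. At these states the balance equations are $\int\rho^n\Phi_Z\,d\mu=\int\rho^n\,d\mu$.

Put $\chi(\rho)=\prod_{k\notin Z}\rho_k$. By Lemma~\ref{lem:moments}, the finite positive measures $\chi\Phi_Z\,d\mu$ and $\chi\,d\mu$ have the same projection on the coordinates outside $Z$. Integrating $1/\chi$ against both gives
\begin{equation}\label{eq:mean}
\int\Phi_Z\,d\mu=1 .
\end{equation}
For $Z=\{1,\dots,d\}$ this is simply the balance equation at the origin.

By \eqref{eq:mean}, $\rho^{-s}$ is integrable for every jump $s$ that occurs anywhere in $S$. Hence so is the positive part of $-s\cdot\log\rho$. By irreducibility, $e_k$ is a sum of such jumps, so $\log\rho_k$ is integrable. Define $\bar\rho\in U$ by $\log\bar\rho=\int\log\rho\,d\mu$.

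Each $\Phi_Z$ is convex in $\log\rho$, so \eqref{eq:mean} gives $\Phi_Z(\bar\rho)\leq1$. This means that one transition of $R$, applied to the finite measure $\bar\rho^{\,n}$, does not increase the mass of any state. Total mass is conserved, so $\Phi_Z(\bar\rho)=1$ for all $Z$. For $Z=\emptyset$ we thus have equality in Jensen's inequality for the strictly convex function $F$. Hence $\mu$ is concentrated on $\bar\rho$.
\end{proof}

\section{Characterization for nearest-neighbor walks}\label{sec:iff}
We now specialize to the model of~\cite{CBG}. Thus $d=2$, and $R$ is entrance-homogeneous with range one. It is also non-singular, which means that $Q$ is irreducible and of degree two in each variable. We write $(i,j)$ for states and $(\rho,\sigma)$ for parameters. For $i,j>0$, put $h_s=p_{s,0}(i,0)$ and $v_t=p_{0,t}(0,j)$. The term $\rho^i\sigma^j$ leaves the errors $\rho^iH(\rho,\sigma)$ and $\sigma^jV(\rho,\sigma)$ in the balance equations at $(i,0)$ and $(0,j)$, where
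\[
H(\rho,\sigma)=\sum_{s=-1}^1\rho^{-s}(h_s+\sigma p_{s,-1})-1,\qquad
V(\rho,\sigma)=\sum_{t=-1}^1\sigma^{-t}(v_t+\rho p_{-1,t})-1 .
\]
By Theorem~\ref{thm:plane}, an infinite sum requires
\begin{equation}\label{eq:noNE}
p_{1,0}=p_{1,1}=p_{0,1}=0 ,
\end{equation}
which we assume until the statement of Theorem~\ref{thm:iff}. Non-singularity then gives $p_{1,-1}>0$, $p_{-1,1}>0$ and $p_{1,-1}+p_{-1,1}<1-p_{0,0}$. The only transitions that increase $i+j$ run along the axes, with probabilities $h_1$ and $v_1$. By irreducibility, $h_1+v_1>0$.

For $0<r<1$ we have $\Phi(r,r)<1$. So $\Phi(r,\cdot)=1$ has positive roots $\sigma_-(r)<r<\sigma_+(r)$, and $\Phi(\cdot,r)=1$ has positive roots $\rho_-(r)<r<\rho_+(r)$. Let $\lambda_-<1<\lambda_+$ be the roots of $p_{1,-1}\lambda+p_{-1,1}/\lambda=1-p_{0,0}$. They are simple, so as $r\to0$,
\begin{equation}\label{eq:roots}
\sigma_\pm(r)/r=\lambda_\pm+O(r),\qquad \rho_\pm(r)/r=1/\lambda_\mp+O(r).
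\end{equation}

\begin{definition}[Staircase]
The successor of $(\rho,\sigma)\in Q_U$ is $(\rho_-(\sigma),\sigma)$ if $\sigma<\rho$, and $(\rho,\sigma_-(\rho))$ if $\rho<\sigma$. A starting point is a point of $Q_U$ with $\sigma<\rho$ and $H=0$, or with $\rho<\sigma$ and $V=0$. A staircase is the sequence $\gamma_0,\gamma_1,\dots$ formed by a starting point and its iterated successors. Let $W_k=H$ if $\gamma_k$ and $\gamma_{k+1}$ have the same first coordinate, and $W_k=V$ otherwise. The staircase is regular if $W_k(\gamma_k)W_k(\gamma_{k+1})\neq0$ for all $k\geq0$.
\end{definition}

Two points of $Q_U$ share a coordinate exactly when one is the successor of the other, and each point has at most one predecessor. Note also that $W_k(\gamma_{k+1})=0$ exactly when $\gamma_{k+1}$ is a starting point.

We count the starting points by means of the ergodicity criterion~\cite[Theorem~1.2.1]{FIM}. Let $M'$ and $M''$ be the drifts on the horizontal and the vertical axis. Under \eqref{eq:noNE} we have $M_1+M_2<0$, and the criterion says that an irreducible walk is positive recurrent if and only if both of the following hold:
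\begin{equation}\label{eq:ergodic}
M_1M_2'-M_2M_1'<0\ \text{ if }M_2<0,\qquad M_2M_1''-M_1M_2''<0\ \text{ if }M_1<0 .
\end{equation}

\begin{lemma}\label{lem:start}
There is exactly one starting point with $\sigma<\rho$ if $h_1>0$, and none if $h_1=0$. The same holds for $\rho<\sigma$ and $v_1$.
\end{lemma}
\begin{proof}
Let $\eta(r)=H(r,\sigma_-(r))$. We have $\sigma_-(r)\sigma_+(r)\sum_sp_{s,-1}r^{-s}=p_{-1,1}r$ and $h_{-1}+h_0+h_1+p_{-1,1}=1$. Therefore
\begin{equation}\label{eq:eta}
\eta(r)=h_1\Bigl(\frac1r-1\Bigr)+h_{-1}(r-1)+p_{-1,1}\Bigl(\frac{r}{\sigma_+(r)}-1\Bigr).
\end{equation}
If $h_1=0$, this is negative on $(0,1)$.

Let $h_1>0$. As a function of $\log r$, $\log\sigma_+$ is concave, because it is the upper boundary of the convex set $\{F\leq1\}$. So $\eta$ is strictly convex in $\log r$. Also $\eta(0+)=\infty$ and $\eta(1-)\leq0$. Hence $\eta$ has at most one zero in $(0,1)$, and it has one if it is negative near $1$.

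If $M_2>0$, then $\sigma_+(1-)>1$ and $\eta(1-)<0$. If $M_2\leq0$, then $\sigma_+(1-)=1$ and $\eta(1-)=0$, and we use $d\log\sigma_+/d\log r=-\partial_1F/\partial_2F$, where $\partial_2F>0$. For $M_2=0$ we have $M_1<0$, which gives $\eta'(1-)=+\infty$. For $M_2<0$, \eqref{eq:ergodic} gives
\[
\eta'(1-)=h_{-1}-h_1+p_{-1,1}\Bigl(1+\frac{M_1}{M_2}\Bigr)=\frac{M_1M_2'-M_2M_1'}{M_2}>0 .
\]
In each case $\eta$ is negative near $1$. The second statement follows by symmetry.
\end{proof}

Let $r_k$ be the larger coordinate of $\gamma_k$; the smaller one is $r_{k+1}$. The $r_k$ decrease to $0$, since a positive limit $r$ would satisfy $\Phi(r,r)=1$. By \eqref{eq:roots} they decrease geometrically. Put
\[
q_k=-W_k(\gamma_k)/W_k(\gamma_{k+1}).
\]
By \eqref{eq:roots}, $H(r,\sigma_\pm(r))=h_1/r+h_0-1+p_{1,-1}\lambda_\pm+O(r)$. So for large $k$ with $W_k=H$,
\begin{equation}\label{eq:ratio}
q_k=\begin{cases}-1+O(r_k),&h_1>0,\\ \beta+O(r_k),&h_1=0,\end{cases}
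\qquad\text{where}\quad \beta=\frac{p_{1,-1}\lambda_+-(1-h_0)}{(1-h_0)-p_{1,-1}\lambda_-}.
\end{equation}
The denominator of $\beta$ is positive, because $p_{1,-1}\lambda_-=p_{-1,1}/\lambda_+<p_{-1,1}\leq1-h_0$. The case $W_k=V$ is symmetric.

\begin{theorem}\label{thm:iff}
Let $R$ be a non-singular, entrance-homogeneous walk of range one in the quarter-plane. Then $m$ is induced by a measure with infinite support if and only if \eqref{eq:noNE} holds and every staircase is regular. In that case the pairwise-coupled sets of $\Gamma$ are exactly the staircases. On each of them $\alpha(\gamma_{k+1})=q_k\alpha(\gamma_k)$, and $k/2+O(1)$ of the first $k$ coefficients are negative. Moreover:
\begin{enumerate}
\item[(a)] If $h_1v_1>0$, there are two staircases. The series converges absolutely to $m$ at every state except the origin, and $\sum_\Gamma|\alpha|=\infty$.
\item[(b)] If $h_1=0$, there is one staircase, and $\sum_\Gamma|\alpha|<\infty$ if and only if $2h_0<1+p_{0,0}$. The series then equals $m$ at every state. The case $v_1=0$ is symmetric.
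\end{enumerate}
\end{theorem}
\begin{proof}
Let $D_l=\{(i,j)\in S: i+j\geq l\}$. Under \eqref{eq:noNE}, let $b\in\{1,2\}$ be the number of positive values among $h_1$ and $v_1$. By Lemma~\ref{lem:start} there are $b$ staircases.

\emph{Sufficiency.} On a regular staircase put $\alpha_0=1$ and $\alpha_{k+1}=q_k\alpha_k$, as in~\cite{AWZ}. The $q_k$ are bounded, so $\sum_k|\alpha_k|r_k^N<\infty$ for all large $N$. The corresponding sum of geometric terms is then summable on $D_N$. Its errors on each axis cancel in pairs, except for one error of $\gamma_0$, which is zero. So it satisfies every balance equation that involves only states of $D_N$.

The only other equations at states of $D_N$ are the one at $(N,0)$ if $h_1>0$ and the one at $(0,N)$ if $v_1>0$. Let $P_N$ be the transition matrix restricted to $D_N$, and consider the space of all $u\in\ell^1(D_N)$ for which $u-uP_N$ vanishes outside these $b$ states. By recurrence, $uP_N^t\to0$ in $\ell^1$. So $u\mapsto u-uP_N$ is injective, and the space has dimension at most $b$.

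If two staircases met, then by following predecessors we would find the starting point of one as a later point of the other. This contradicts regularity. So the staircases are disjoint, and by Lemma~\ref{lem:moments} their $b$ sums are linearly independent. They form a basis of the space, which contains the restriction of $m$ to $D_N$. Hence $m$ is induced by a measure with infinite support.

\emph{Necessity.} By Theorem~\ref{thm:plane}, \eqref{eq:noNE} holds and $m$ equals $u(i,j)=\sum_\Gamma\alpha(\rho,\sigma)\rho^i\sigma^j$ for $i,j\geq N$. On $Q_U$ we have $p_{-1,1}\leq\sigma/\rho\leq1/p_{1,-1}$, so $u$ converges absolutely on $D_{2N}$. The interior balance equation at $(i,j)$ determines the value at $(i+1,j-1)$ from neighboring values in rows $j$ and $j+1$. Descending row by row, and likewise column by column, we get $m=u$ on $D_l$ for some $l$. The equations on the axes and Lemma~\ref{lem:moments} now give
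\begin{equation}\label{eq:coupling}
\sum_{\sigma}\alpha(\rho,\sigma)H(\rho,\sigma)=0\ \text{ for each }\rho,\qquad
\sum_{\rho}\alpha(\rho,\sigma)V(\rho,\sigma)=0\ \text{ for each }\sigma .
\end{equation}
Each pairwise-coupled set is a run of consecutive successors. It has a first point, because $\Gamma$ accumulates only at the origin. By \eqref{eq:coupling} this point is a starting point. So there are at most $b$ pairwise-coupled sets, and at least one is infinite. If $b=1$, then $\Gamma$ is the whole staircase.

Let $b=2$. On an infinite pairwise-coupled set, \eqref{eq:coupling} and \eqref{eq:ratio} show that $(-1)^k\alpha(\gamma_k)$ has a finite non-zero limit. So $\sum_\Gamma|\alpha|=\infty$, while $u$ converges absolutely on $D_1$ and satisfies the balance equations at the states of $D_2$. Suppose that $f=m-u$ vanishes on $D_{l+1}$, where $l\geq1$. The equations at $(l+1,0)$ and $(0,l+1)$ give $f(l,0)=f(0,l)=0$. For $i+j=l$ with $i,j\geq1$,
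\[
(1-p_{0,0})f(i,j)=p_{1,-1}f(i-1,j+1)+p_{-1,1}f(i+1,j-1).
\]
Since $p_{1,-1}+p_{-1,1}<1-p_{0,0}$, the maximum of $|f|$ on this diagonal is zero. By induction, $m=u$ on $D_1$.

The balance equation at $(1,0)$ now reads
\[
h_1m(0,0)=\sum_\Gamma\alpha(\rho,\sigma)\bigl(h_1-\rho H(\rho,\sigma)\bigr),
\]
and this series converges absolutely. Group its terms by $\rho$ and use \eqref{eq:coupling}. Doing the same at $(0,1)$, we obtain
\[
\sum_\rho\Bigl(\sum_\sigma\alpha(\rho,\sigma)\Bigr)=m(0,0)=\sum_\sigma\Bigl(\sum_\rho\alpha(\rho,\sigma)\Bigr).
\]
A finite pairwise-coupled set contributes equally to both sides. An infinite one contributes the limit of the even partial sums of $\sum_k\alpha(\gamma_k)$ to one side, and that of the odd partial sums to the other. These limits differ. So there cannot be exactly one infinite set, and there are two.

For either value of $b$, the pairwise-coupled sets are thus exactly the staircases. In particular no $\gamma_{k+1}$ is a starting point, so $W_k(\gamma_{k+1})\neq0$. Then \eqref{eq:coupling} gives $\alpha(\gamma_{k+1})=q_k\alpha(\gamma_k)$, and hence $W_k(\gamma_k)\neq0$. This proves regularity, and we have also proved (a).

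\emph{The remaining statements.} Since $h_1+v_1>0$, \eqref{eq:ratio} gives $q_k\to-1$ along the even or along the odd $k$. This gives the count of negative coefficients.

Let $h_1=0$. Then $|q_kq_{k+1}|=|\beta|+O(r_k)$. As $\sum_kr_k<\infty$, the coefficients are summable if and only if $|\beta|<1$. We have $\beta>-1$ because $\lambda_+>\lambda_-$. Since $p_{1,-1}(\lambda_-+\lambda_+)=1-p_{0,0}$, we have $\beta<1$ exactly when $2h_0<1+p_{0,0}$. In that case $u$ is summable on $S$ and satisfies the balance equations outside the origin. By conservation of mass it satisfies them at the origin too. So $u$ is a multiple of $m$, and hence $u=m$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{The $2\times2$ switch and a summable series}
The $2\times2$ switch satisfies \eqref{eq:noNE} and has $h_1=p_{1,-1}>0$ and $v_1=p_{-1,1}>0$. Its invariant measure is an infinite sum~\cite{BvH}. By Theorem~\ref{thm:iff}(a) the coefficients are not summable. So the switch is covered by our results, although it does not meet the convergence assumption of~\cite{CBG}.

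That assumption can be met by other walks. Take $p_{-1,1}=\frac35$, $p_{1,-1}=p_{-1,-1}=\frac15$, $h_0=\frac25$ and $v_1=v_{-1}=\frac25$, with all other $p_{s,t}$, $h_s$, $v_t$ zero. The walk is irreducible. It has $M=(-\frac35,\frac15)$ and $M''=(\frac15,-\frac15)$, so \eqref{eq:ergodic} holds. There is a single starting point, so $W_k(\gamma_{k+1})\neq0$ for all $k$. As in \eqref{eq:eta}, $H(r,\sigma_+(r))=p_{-1,1}(r/\sigma_-(r)-1)>0$. For $r<r_0$, the proof of Lemma~\ref{lem:start} gives $V(\rho_+(r),r)>V(\rho_-(r),r)>0$. So the staircase is regular. By Theorem~\ref{thm:iff}(b), $m$ is an infinite sum with summable coefficients.

\subsection{Walks in three or more dimensions}
The following walks show that Theorem~\ref{thm:main} is sharp in two respects.

\begin{theorem}\label{thm:sharp}
For every $d\geq3$ there are irreducible, positive recurrent walks of finite range whose invariant measures are induced by purely atomic measures $\mu$ with infinitely many atoms, such that, respectively,
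\begin{enumerate}
\item[(a)] the steps are $\pm e_1,\dots,\pm e_d$, and $\dim\mu=d-2$;
\item[(b)] the steps are $\pm(e_1-e_2)$, $-e_1-e_2$, $\pm e_3,\dots,\pm e_d$, and $\dim\mu=d-1$.
\end{enumerate}
In (b), only multiples of $e_1+e_2$ satisfy \eqref{eq:halfspace}.
\end{theorem}

The idea is to let the boundary layers prepare the distribution with which the walk enters the interior. They do so by running a small randomized counter program. Embedding counter machines in constrained walks is a device that Gamarnik~\cite{Gam} used for undecidability results.

\begin{proof}
Let $\varphi(x)=(4x+x^{-1})/5$. We define the interior probabilities by
\[
\Phi(\rho)=\frac1{d-1}\Bigl(\Phi_{12}(\rho_1,\rho_2)+\sum_{k=3}^d\varphi(\rho_k)\Bigr),
\]
where $\Phi_{12}=(\varphi(\rho_1)+\varphi(\rho_2))/2$ in case (a), and $\Phi_{12}=(\rho_1/\rho_2+\rho_2/\rho_1+\rho_1\rho_2)/3$ in case (b).

\emph{A family of distributions.} For $0<\theta<1$, let $x_-(\theta)<x_+(\theta)$ be the roots of $\varphi(x)=(4+\theta)/5$. They lie in $(\frac14,1)$, with product $\frac14$ and sum $1+\theta/4$. Put
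\begin{equation}\label{eq:psi}
\psi_\theta(i)=C_\theta\bigl(x_+(\theta)^i-x_-(\theta)^i\bigr),\qquad C_\theta=\frac{1-\theta}{\sqrt{\theta(8+\theta)}} .
\end{equation}
Then $\psi_\theta(0)=0$, and
\[
\sum_i\psi_\theta(i)t^i=\frac{(1-\theta)t}{(2-t)^2-\theta t}=\frac{(1-\theta)g(t)}{1-\theta g(t)},\qquad g(t)=\frac{t}{(2-t)^2}.
\]
Call $K$ geometric with ratio $\theta$ if $\mathbb{P}(K=i)=(1-\theta)\theta^i$ for $i\geq0$. Then $g$ is the generating function of $Y=1+G+G'$, with $G$ and $G'$ independent and geometric with ratio $\frac12$. So $\psi_\theta$ is the law of a sum of $K+1$ independent copies of $Y$, where $K$ is independent of these and geometric with ratio $\theta$.

\emph{The program.} Let $L=5d-7$. The coordinate $n_2\in\{1,\dots,L-1\}$ records the current instruction. The other coordinates are counters, which start at zero. There are stages $k=3,\dots,d$. In stage $k$ we write $x=n_k$ and $y=n_1$. All changes of a counter are by one, and an instruction is repeated until it passes control to another.
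\begin{enumerate}
\item With probability $\frac12$ increase $y$. Otherwise go to 2.
\item If $x>0$, decrease $x$ and increase $y$. If $x=0$, go to 3 with probability $\frac12$, and otherwise increase $x$ and go to 4.
\item If $y>0$, decrease $y$, and increase $x$ with probability $\frac12$. If $y=0$, go to 2.
\item With probability $\frac12$ increase $x$. Otherwise go to 5.
\item With probability $\frac12$ increase $x$. Otherwise, if $y>0$, decrease $y$, increase $x$ and go to 4; if $y=0$, go to the next stage.
\end{enumerate}
Instruction 1 makes $y$ geometric with mean one. Instructions 2 and 3 thin it $J_k$ times, where $\mathbb{P}(J_k=j)=2^{-j-1}$ for $j\geq0$. Each thinning keeps the law geometric and halves its mean. Given $J_k$, the result has ratio $\theta_k=1/(1+2^{J_k})$. Instructions 4 and 5 add $y+1$ copies of $Y$ to $x$ and empty $y$. So, given $J_k$, the counter $n_k$ ends with law $\psi_{\theta_k}$.

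A last stage is entered with $n_1$ set to $1$. Its two instructions add $G$ and $G'$ to $n_1$, in the manner of 4 and 5. At the end of the second one, a fair coin decides between increasing $n_1$ and repeating both, or jumping to $n_2=L+1$. Thus the program has $5(d-2)+2=L-1$ instructions and a finite mean duration. Given $\theta=(\theta_3,\dots,\theta_d)$, it ends with law
\[
\nu_\theta(n)=\psi_{1/2}(n_1)\,1_{\{n_2=L+1\}}\prod_{k=3}^d\psi_{\theta_k}(n_k).
\]

The states that the program can reach are the following. In stage $k$, the counters $n_3,\dots,n_{k-1}$ are positive, $n_{k+1},\dots,n_d$ are zero and $y$ is arbitrary; $x$ is zero in instruction 1, arbitrary in 2 and 3, and positive in 4 and 5. In the last stage all counters are positive. So this set of states is determined by $n_2$ and by which counters vanish.

\emph{The walk.} Let $\mathcal{B}$ be the set of states with $n_2>L$ and all other coordinates positive. In $\mathcal B$ the walk moves according to the $p_s$. Call a state idle if it is neither in $\mathcal B$ nor a reachable state of the program. All states with $n_2\in\{0,L\}$ are idle, and every exit from $\mathcal B$ leads to an idle state.

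For an idle state $n$, obtain $n^\downarrow$ by decreasing each positive coordinate by one, and then setting the second coordinate to zero if it is at most $L$. This state is again idle. From an idle state $n$ the walk jumps with probability $\varepsilon$ to a uniformly chosen idle state within $\ell^\infty$-distance $L+1$. Otherwise it jumps to $n^\downarrow$ if $n\neq0$, and it starts the program if $n=0$.

This walk has range $2L+2$. Every state leads to the origin. Conversely, the idle states are reached from the origin by reversing the moves $n\to n^\downarrow$, and all of $\mathcal B$ is reached from the support of $\nu_\theta$. So the walk is irreducible.

In $\mathcal B$ the coordinate $n_d$ has constant negative drift. For small $\varepsilon$, $|n|$ has uniformly negative drift on the non-zero idle states. So the mean time to leave $\mathcal B$ from $n$, and the mean time to reach the origin from an idle $n$, are both $O(|n|)$. Since jumps are bounded and the program has finite mean duration, the walk is positive recurrent.

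An excursion from the origin enters $\mathcal B$ at most once. Let $P_{\mathcal B}$ be the transition matrix restricted to $\mathcal B$. On $\mathcal B$, the measure $m$ is then proportional to
\begin{equation}\label{eq:green}
\mathbb{E}\Bigl[\sum_{t\geq0}\nu_\theta P_{\mathcal B}^t\Bigr],
\end{equation}
where the expectation is over the independent variables $J_3,\dots,J_d$.

\emph{The invariant measure.} Fix $\theta$ and put $\kappa=1+\sum_{k\geq3}(1-\theta_k)/5\geq\frac{11}{10}$. Let $P_{12}$ be the transition matrix of $\Phi_{12}$, restricted to $i,j\geq1$. We construct a summable sum of geometric terms $u$ with
\begin{equation}\label{eq:planar}
\kappa u(i,j)-(uP_{12})(i,j)=c\,\psi_{1/2}(i)\,1_{\{j=1\}},\qquad i,j\geq1,
\end{equation}
where $c>0$ does not depend on $\theta$.

In case (a), let $\tau\in(0,\frac14)$ solve $\frac9{10}+\varphi(\tau)=2\kappa$, and put $u(i,j)=\psi_{1/2}(i)\tau^j$. Both terms of $u$ lie on the curve $\Phi_{12}=\kappa$, and $u(0,j)=0$, $u(i,0)=\psi_{1/2}(i)$. This gives \eqref{eq:planar} with $c=\frac1{10}$.

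In case (b), take $r_0=r\in(0,1)$ and let $r_{l+1}$ be the root of $\Phi_{12}(r_l,\cdot)=\kappa$ in $(0,r_l)$. Then $r_l/r_{l+1}>3\kappa-2\geq\frac{13}{10}$. So the series
\[
u^r(i,j)=r_0^ir_1^j-r_2^ir_1^j+r_2^ir_3^j-r_4^ir_3^j+\cdots
\]
converges absolutely for $i+j\geq1$, uniformly in $\theta$. By symmetry its terms lie on $\Phi_{12}=\kappa$. It satisfies $u^r(0,j)=0$ and $u^r(i,0)=r^i$ for $i,j\geq1$. Hence $\kappa u^r-u^rP_{12}=\frac13r^{i+1}1_{\{j=1\}}$. With $x_\pm=x_\pm(\frac12)$, the function
\[
u=C_{1/2}\bigl(u^{x_+}/x_+-u^{x_-}/x_-\bigr)
\]
satisfies \eqref{eq:planar} with $c=\frac13$. No term cancels, because $x_+\neq x_-$.

In both cases put $f_\theta(n)=u(n_1,n_2-L)\prod_{k\geq3}\psi_{\theta_k}(n_k)$ on $\mathcal B$. From \eqref{eq:planar}, $\psi_{\theta_k}(0)=0$ and $\kappa+\sum_{k\geq3}(4+\theta_k)/5=d-1$, we get
\[
f_\theta-f_\theta P_{\mathcal B}=\frac{c}{d-1}\,\nu_\theta .
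\]
Since $f_\theta$ is summable and the walk leaves $\mathcal B$ almost surely, $f_\theta P_{\mathcal B}^t\to0$. Therefore $f_\theta=\frac c{d-1}\sum_t\nu_\theta P_{\mathcal B}^t$. By \eqref{eq:green}, $m$ is proportional to $\mathbb{E}f_\theta$ on $\mathcal B$. By \eqref{eq:psi}, $C_{\theta_k}=O(2^{J_k/2})$ has finite mean. So $\mathbb{E}f_\theta$ is an absolutely convergent sum of geometric terms on $\mathcal B$.

\emph{The dimension.} Let $\mathcal X=\{x_\pm(1/(1+2^j)): j\geq0\}$, an infinite set. Each of its points determines $j$ and the sign, so different choices of these give different terms. The projection of $\Gamma$ on the last $d-2$ coordinates is thus $\mathcal X^{d-2}$, which is Zariski dense in $\mathbb{R}^{d-2}$. Hence $\dim\mu\geq d-2$. In case (a), equality follows from Theorem~\ref{thm:main}. In case (b), every fiber of $\Gamma$ over $\mathcal X^{d-2}$ is infinite. A semi-algebraic set that contains $\Gamma$ then has fibers of positive dimension over a set of dimension $d-2$. With Lemma~\ref{lem:interior}, this gives $\dim\mu=d-1$.
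\end{proof}

\section{Conclusion}\label{sec:conclusion}
For walks of finite range whose steps span $\mathbb{R}^d$, a mixture of geometric terms with parameters in $(0,1)^d$ can be invariant only if it has dimension at most $d-2$ or the steps satisfy \eqref{eq:halfspace} (Theorem~\ref{thm:main}). In the quarter-plane, an infinite sum therefore excludes every non-zero step $s\geq0$, whatever its length (Theorem~\ref{thm:plane}). For the walks of~\cite{CBG}, regularity of the staircases is the only further requirement (Theorem~\ref{thm:iff}). From dimension three on, infinitely many terms no longer force a half-space condition (Theorem~\ref{thm:sharp}).

The walks in Theorem~\ref{thm:sharp} use several boundary layers. We do not know whether, for $d\geq3$, a walk of range one with all steps $\pm e_1,\dots,\pm e_d$ can have an infinite sum as its invariant measure. Our arguments also rely on convexity, and so they do not cover negative or complex parameters.

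\end{document}
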